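\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\sc Optimal large deviations exponents for kernel regression with flat-top and higher-order kernels}

\vspace{0.8cm}
{\bf Abstract:}\ \parbox[t]{10.5cm}{\small
Assume that the design density $g$ is positive at $x$, and that the response satisfies a continuity and exponential moment condition. If the kernel $K$ takes negative values, the Nadaraya--Watson estimator makes an error larger than any given $M$ with probability at least $\exp\{-(\kappa(K)+o(1))g(x)nh_n^d\}$, and the exponent $\kappa(K)$ is exact as $M\to\infty$. We maximize this exponent over bias-reducing kernels. In dimension one, its supremum over kernels whose Fourier transform equals $1$ on $[-1,1]$ is $\kappa_*=\frac{\pi}{2}j^2J_1(j)^2=2.448\ldots$, where $j$ is the first positive zero of the Bessel function $J_0$. Over kernels of order $p$ supported in $[-1,1]$, the supremum is asymptotic to $\kappa_*/p$. After normalization by volume, $\kappa_*$ bounds the exponent of flat-top kernels with a symmetric convex passband in every dimension. We also find the best pointwise rate function among all estimators that are consistent under band-limited local perturbations of the model. Its limit at infinity is the best Nadaraya--Watson exponent.}
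\end{center}

\noindent{\bf AMS Subj. Classification:} 62G08, 60F10, 42A05\\
{\bf Key words and phrases:} Nadaraya--Watson estimator; large deviations; flat-top kernel; optimal kernel; spectral factorization

\section{Introduction}

Consider independent observations $(X_i,Y_i)\in\R^d\times\R^q$ with a common density $f$. Write $g$ for the density of $X_1$ and $r(x)=\EE(Y_1\mid X_1=x)$. The point $x$ is fixed throughout, and the bandwidth satisfies $h_n\to0$ and $N_n:=nh_n^d\to\infty$. The Nadaraya--Watson estimator is $r_n(x)=m_n(x)/g_n(x)$, or $0$ if $g_n(x)=0$, where
\[
\big(m_n(x),g_n(x)\big)=\frac1n\sum_{i=1}^n\frac{(Y_i,1)}{h_n^d}K\Big(\frac{x-X_i}{h_n}\Big).
\]
Replacing $h_n$ by $h_i$ in the $i$th term gives the semi-recursive estimator $\tilde r_n(x)$. We ask how small the large deviations probabilities can be made when $K$ is required to reduce the bias.

Large deviations of $r_n$ were obtained by Louani \cite{Lou} and Joutard \cite{Jou} in the univariate case. Mokkadem, Pelletier and Thiam \cite{MPT} treat $r_n$ and $\tilde r_n$ in all dimensions, and allow kernels that change sign. Their two types of result favour different kernels. Their moderate deviations principle covers a wider range of scales when the order of $K$ is high. Their large deviations rate function is shown to be good when $K$ is nonnegative and positive on a set of infinite measure, whereas it is bounded in their example with a signed kernel. Later work covers functional covariates \cite{Che,LOM}, and other recursive schemes together with the choice of their weights \cite{Sla}. In all these papers the kernel is given.

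Optimal kernels are classical for quadratic criteria. For finite order, see \cite{GMM}. For flat-top kernels \cite{Dev,PR,MP}, whose Fourier transform equals $1$ near the origin, the quadratic optimum is the sinc kernel \cite{Dav,CMN}. We know of no corresponding result for large deviations.

With a signed kernel, errors of every size occur when the denominator $g_n(x)$ is close to zero. The cost of this event is $\kappa(K)g(x)N_n$, where
\begin{equation}\label{kappa}
\kappa(K)=\sup_{v\in\R}\Phi_K(v),\qquad \Phi_K(v)=\int_{\R^d}\big(1-e^{-vK(z)}\big)dz .
\end{equation}
This follows quickly from \cite{MPT}, under their moment assumption and for $g(x)>0$. Our first goal is to maximize $\kappa(K)$. Let $J_0,J_1$ be the Bessel functions, let $j=2.4048\ldots$ be the first positive zero of $J_0$, and set
\[
\kappa_*=\frac{\pi}{2}\,j^2J_1(j)^2=2.448\ldots
\]
For $d=1$ we prove that
\[
\sup\big\{\kappa(K):\ \hat K=1\mbox{ on }[-1,1]\big\}=\kappa_* .
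\]
For kernels of order $p\geq3$ supported in $[-1,1]$, the supremum is at most $\kappa_*/(p-2)$, and it is asymptotic to $\kappa_*/p$. In any dimension, if $\hat K=1$ on a symmetric convex body $\Omega$ of volume $\lambda(\Omega)$, then
\[
\kappa(K)\le\frac{j^2J_1(j)^2}{2}\,\frac{(2\pi)^d}{\lambda(\Omega)} .
\]
The best constant in this inequality tends to $1/2$ as $d\to\infty$.

Our second goal is to show that this limitation does not come from the ratio form of $r_n$. A flat-top kernel keeps $r_n$ consistent when the model is perturbed near $x$ at frequencies in $\Omega/h_n$. Under one more continuity assumption, we determine the best rate function that any estimator with this property can have, at each interior point of the convex hull of the conditional support of $Y_1$. It never exceeds $g(x)\sup_K\kappa(K)$.

The proofs turn the choice of kernel into a dual problem: find the nonnegative band-limited intensity of least relative entropy that vanishes at the origin. For $d=1$ we solve it explicitly, using the classical Szeg\H{o}--Kolmogorov factorization of a spectral density through its logarithm. The passage to finite order uses Levitan's periodization \cite{Ach}. The bound for arbitrary estimators uses Bahadur's change of measure \cite{Bah}; see Korostelev \cite{Kor} for a minimax large deviations criterion in regression. A related entropy problem, for polynomials with \emph{all} their zeros on the unit circle, was posed by Agler and McCarthy \cite{AM} and solved by Lei and Zhang \cite{LZ}. Our problem prescribes a single zero, and we do not use their result.

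Section 2 contains the statements and Section 3 the proofs.

\section{Assumptions and Main Results}

We use the following notation.
\begin{itemize}
\item $\lambda$ is Lebesgue measure, and $\hat K(\xi)=\int K(z)e^{-i\langle\xi,z\rangle}dz$.
\item $\Omega\subset\R^d$ is compact, convex and symmetric about $0$, with nonempty interior. We put $V_\Omega=(2\pi)^d/\lambda(\Omega)$.
\item $B(c)=\sum_{k\ge0}(-c)^k/(k!)^2$, so that $B(c)=J_0(2\sqrt c)$ for $c\ge0$.
\end{itemize}

\subsection{The exponent of large errors}

Our assumptions are (A1) and (A2) of \cite{MPT}, with the positivity of $g(x)$ added.
\begin{description}
\item[(A1)] $K:\R^d\to\R$ is bounded and integrable, tends to $0$ at infinity, and has integral $1$.
\item[(A2)] $g(x)>0$, and for each $u\in\R^q$ the function $t\mapsto\int e^{\langle u,y\rangle}f(t,y)dy$ is bounded on $\R^d$ and continuous at $x$.
\end{description}

\begin{prop}\label{p1}
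Assume (A1), (A2) and $\lambda(K<0)>0$. Then $\kappa(K)<\infty$, and the following hold.
\begin{description}
\item[(i)] For every nonempty open set $U\subset\R^q$,
\[
\liminf_{n\to\infty}N_n^{-1}\log\PP[r_n(x)\in U]\ge-g(x)\kappa(K).
\]
\item[(ii)] $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}N_n^{-1}\log\PP\big[\|r_n(x)-r(x)\|>M\big]=-g(x)\kappa(K)$.
\item[(iii)] If $h_n=h_1n^{-a}$ with $0<a<1/d$, then (i) holds for $\tilde r_n(x)$, with $\kappa(K)/(1-ad)$ in place of $\kappa(K)$.
\end{description}
\end{prop}

An upper bound on $\kappa(K)$ is therefore a lower bound on the probability of an error of any size. This bound does not depend on the noise level.

\subsection{Optimal exponents for the Nadaraya--Watson estimator}

Let $\mathcal K(\Omega)$ be the set of kernels that satisfy (A1) and $\hat K=1$ on $\Omega$. Each has $\lambda(K<0)>0$, since the characteristic function of a probability density equals $1$ only at the origin. Set
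\[
\Phi_\Omega(v)=\sup_{K\in\mathcal K(\Omega)}\Phi_K(v),\qquad
\kappa_\Omega=\sup_{K\in\mathcal K(\Omega)}\kappa(K)=\sup_{v\in\R}\Phi_\Omega(v).
\]

\begin{theo}\label{t1}{\bf (Univariate flat-top kernels)}\\
Let $d=1$ and $\Omega=[-1,1]$. Then $\kappa_\Omega=\kappa_*$. More precisely,
\[
\Phi_\Omega(v)=
\begin{cases}
\displaystyle\int_0^vB\Big(\frac{w}{2\pi}\Big)^2dw&\mbox{if }-5\le v\le\pi j^2/2,\\[2mm]
\kappa_*&\mbox{if }v\ge\pi j^2/2.
\end{cases}
\]
\end{theo}

For $p\ge3$, let $\mathcal K_p$ be the set of kernels on $\R$ that satisfy (A1), vanish outside $[-1,1]$, and have $\int z^kK(z)dz=0$ for $1\le k\le p-1$. They too satisfy $\lambda(K<0)>0$. Set $\kappa_p=\sup_{K\in\mathcal K_p}\kappa(K)$.

\begin{theo}\label{t2}{\bf (Univariate kernels of finite order)}\\
We have
\[
\kappa_p\le\frac{\kappa_*}{p-2}\quad\mbox{for all }p\ge3,\qquad\mbox{and}\qquad\lim_{p\to\infty}p\,\kappa_p=\kappa_* .
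\]
Moreover, $\kappa_3=\kappa_4=2-\frac23e^{2/3}=0.7015\ldots$
\end{theo}

\begin{theo}\label{t3}{\bf (Multivariate flat-top kernels)}\\
For every $d$ and every symmetric convex body $\Omega\subset\R^d$,
\[
\frac12\le\frac{\kappa_\Omega}{V_\Omega}\le\frac{j^2J_1(j)^2}{2}=0.779\ldots,
\]
with equality on the right if and only if $d=1$. As $d\to\infty$, $\kappa_\Omega/V_\Omega\to1/2$ uniformly in $\Omega$.
\end{theo}

\paragraph{Comments.}
\begin{description}
\item[1)] The nearly optimal kernels constructed for Theorem \ref{t1} are regularizations of $-\frac{2}{\pi j^2}\log F_*$, where
\begin{equation}\label{Fstar}
F_*(z)=\Big|1-j\int_0^1J_1(jt)\,e^{izt^2}dt\Big|^2 .
\end{equation}
Since $F_*(0)=0$, this limiting kernel has a logarithmic peak at the origin.
\item[2)] The moderate deviations rate function of \cite{MPT} is
\[
w\mapsto \frac{g(x)}{2\int K^2}\,w^T\Sigma_x^{-1}w,
\]
where $\Sigma_x$ is the conditional covariance of $Y_1$. On $\mathcal K(\Omega)$, the supremum of $1/\int K^2$ is $V_\Omega$, by Parseval's identity. Theorem \ref{t3} thus says that no error, however large, costs more than this best quadratic rate assigns to an error of $jJ_1(j)=1.248\ldots$ conditional standard deviations.
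\item[3)] A nonnegative kernel that is positive exactly on $(-1,1)$ has $\kappa(K)=2$. Cancelling the second moment in the same window loses more than $64\%$ of this value, whatever the shape of the kernel.
\item[4)] Theorem \ref{t1} also gives the optimal lower tail of the density estimator. Under (A2), the rate function of $g_n(x)$ at $tg(x)$ is $g(x)\sup_v\{\Phi_K(v)-vt\}$. For $t=J_0(\tau)^2$ with $0\le\tau\le j$, its supremum over $\mathcal K([-1,1])$ is $\frac\pi2\tau^2J_1(\tau)^2g(x)$. Indeed, $\Phi_\Omega(v)-vt$ is maximal at $v=\pi\tau^2/2$, and \eqref{value} below gives its value.
\end{description}

\subsection{The optimal rate function for general estimators}

We need one more assumption.
\begin{description}
\item[(A3)] $\int|f(t,y)-f(x,y)|dy\to0$ as $t\to x$.
\end{description}

A \emph{profile} is a continuous function $F$ on $\R^d$ such that $\inf F>0$, $F-1$ is integrable, and the Fourier transform of $F-1$ vanishes outside $\Omega$. Profiles are bounded. A \emph{modulation} is a function $F(z,y)$ such that $F(\cdot,y)$ is a fixed profile on each cell of a finite Borel partition of $\R^q$. It defines probability densities
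\[
f_n^F(t,y)=c_n^{-1}F\Big(\frac{x-t}{h_n},y\Big)f(t,y),
\]
where $c_n$ is a normalizing constant. Their regression at $x$ does not depend on $n$, and equals
\[
r^F=\frac{\int yF(0,y)f(x,y)dy}{\int F(0,y)f(x,y)dy}.
\]
We call a sequence of estimators $(T_n)$ \emph{$\Omega$-consistent} if, for every modulation $F$, $T_n\to r^F$ in probability when the $n$ observations are drawn from $f_n^F$.

Let $\mathcal C$ be the interior of the convex hull of the support of the measure $f(x,y)dy$. For nondegenerate Gaussian noise, for instance, $\mathcal C=\R^q$. Define
\[
R_\Omega(s)=\sup_{u\in\R^q}\int_{\R^q}\Phi_\Omega\big(\langle u,y-s\rangle\big)f(x,y)dy,\qquad s\in\R^q.
\]

\begin{theo}\label{t4}{\bf (Arbitrary $\Omega$-consistent estimators)}\\
Assume (A2) and (A3). Then $(r_n(x))$ is $\Omega$-consistent for every $K\in\mathcal K(\Omega)$, and the following hold.
\begin{description}
\item[(i)] If $(T_n)$ is $\Omega$-consistent and $U\subset\R^q$ is open, then
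\[
\liminf_{n\to\infty}N_n^{-1}\log\PP[T_n\in U]\ge-\inf_{s\in U\cap\,\mathcal C}R_\Omega(s).
\]
\item[(ii)] For each $s\in\R^q$ and $\varepsilon>0$, there are an $\Omega$-consistent sequence $(T_n)$ and a neighbourhood $U$ of $s$ such that
\[
\limsup_{n\to\infty}N_n^{-1}\log\PP[T_n\in U]\le-R_\Omega(s)+\varepsilon .
\]
\item[(iii)] $R_\Omega\le g(x)\kappa_\Omega$, and $R_\Omega(s)\to g(x)\kappa_\Omega$ as $\|s\|\to\infty$.
\end{description}
\end{theo}

\paragraph{Comments.}
\begin{description}
\item[1)] When $\mathcal C=\R^q$, no modification of $r_n$ that preserves $\Omega$-consistency can exceed the exponent $g(x)\kappa_\Omega$. This covers trimming the denominator and choosing the kernel from the data.
\item[2)] The estimator in (ii) is a Nadaraya--Watson ratio whose kernel depends on the response. Its tuning depends on $s$, $\varepsilon$ and $f(x,\cdot)$, although it is $\Omega$-consistent at every density satisfying (A2) and (A3). We do not claim that one estimator attains $R_\Omega$ at all points.
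\end{description}

\section{Proofs}

We begin with the duality lemma. Set $\ell(t)=t\log t-t+1$ for $t\ge0$. This function is convex, satisfies $0\le\ell(t)\le(t-1)^2$, and
\begin{equation}\label{young}
1-e^{-w}\le\ell(t)+wt\qquad(w\in\R,\ t\ge0),
\end{equation}
with equality when $t=e^{-w}$.

Let $\mathcal E$ be the Banach space of real continuous functions $L\in L^2(\R^d)$ with $\hat L\in L^1$, normed by $\|\hat L\|_1+\|\hat L\|_2$. Convergence in $\mathcal E$ implies both uniform and $L^2$ convergence. Hence
\[
G(L)=\int\big(e^{-L}-1+L\big)
\]
is a continuous, convex, nonnegative function on $\mathcal E$.

Let $\mathcal W$ be the subspace of those $\phi\in\mathcal E$ for which $\hat\phi$ vanishes outside $\Omega$. Let $\mathcal F$ be the set of nonnegative functions $F=1-\phi$ with $\phi\in\mathcal W$, and put $H(F)=\int\ell(F)<\infty$. Every profile belongs to $\mathcal F$. By Parseval's identity,
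\begin{equation}\label{repro}
\int L\phi=v\phi(0)\quad\mbox{if }\phi\in\mathcal W,\ L\in L^2\mbox{ is real, and }\hat L=v\mbox{ on }\Omega .
\end{equation}
In particular, $\int KF=F(0)$ for $K\in\mathcal K(\Omega)$ and $F\in\mathcal F$. Finally, let $\mathcal K^\infty(\Omega)$ be the set of even kernels in $\mathcal K(\Omega)$ that are inverse Fourier transforms of $C_c^\infty$ functions.

\begin{lem}\label{dual}{\bf (Duality)} Let $v\in\R$ and $\mathcal A_v=\{L\in\mathcal E:\hat L=v\mbox{ a.e. on }\Omega\}$. Then
\[
\Phi_\Omega(v)=\sup_{K\in\mathcal K^\infty(\Omega)}\Phi_K(v)=v-\inf_{L\in\mathcal A_v}G(L)=\inf_{F\in\mathcal F}\{H(F)+vF(0)\}.
\]
The last infimum is unchanged if it is restricted to profiles. In particular, $\Phi_\Omega$ is finite, concave and nondecreasing.
\end{lem}

Proposition \ref{p1} is proved in Section 3.1 and Lemma \ref{dual} in Section 3.2. The four theorems are proved in Sections 3.3 to 3.6.

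\subsection{Proof of Proposition \ref{p1}}

Put $\psi(w)=\int(e^{wK}-1)$, so that $\inf\psi=-\kappa(K)$. Lemma 1 and Proposition 3(i) of \cite{MPT} state that, under (A1) and (A2), $(m_n(x),g_n(x))$ satisfies a large deviations principle with speed $N_n$. Its rate function $I$ is good, and is the Legendre transform of
\[
\Psi(u,v)=\int\psi\big(\langle u,y\rangle+v\big)f(x,y)dy .
\]

(i) Since $e^t-1\ge t+t_+^2/2$, we have $\psi(w)\ge w+\eta w^2$ with $\eta=\frac12\min\{\int K_+^2,\int K_-^2\}>0$. Thus $\psi(w)\ge|w|-C$ for some $C$, and $\kappa(K)<\infty$. The map $(u,v)\mapsto\int|\langle u,y\rangle+v|f(x,y)dy$ is a norm, so
\[
\Psi(u,v)\ge\eta'\|(u,v)\|-Cg(x)
\]
for some $\eta'>0$. The convex function $I$ is therefore bounded near the origin, and hence continuous there. Moreover $I(0,0)=-\inf\Psi=g(x)\kappa(K)$, because the lower bound $\Psi\ge g(x)\inf\psi$ is approached with $u=0$.

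Fix $s\in U$. For $t\neq0$, the point $(ts,t)$ lies in the open set $\{(t_1,t_2):t_2\ne0,\ t_1/t_2\in U\}$. The lower limit in (i) is thus at least $-I(ts,t)$. Now let $t\to0$.

(ii) For $M>\|r(x)\|$, the event in (ii) places $(m_n(x),g_n(x))$ in the closed set
\[
C_M=\{(t_1,t_2):\|t_1\|\ge(M-\|r(x)\|)|t_2|\}.
\]
These sets decrease to $\R^q\times\{0\}$. As $I$ is good,
\[
\lim_{M\to\infty}\inf_{C_M}I=\inf_{t_1}I(t_1,0)\ge\sup_v\{-\Psi(0,v)\}=g(x)\kappa(K).
\]
Together with (i), this gives (ii).

(iii) Lemma 2 of \cite{MPT} gives the same large deviations principle for the numerator and denominator of $\tilde r_n(x)$, with $\psi$ replaced by
\[
\tilde\psi(w)=\int_0^1t^{-ad}\psi(t^{ad}w)dt.
\]
That lemma also requires the continuity in (A2) to be uniform in $u$ on segments starting at $0$. This holds because pointwise convergence of finite convex functions is locally uniform. We have $\tilde\psi(w)\ge|w|-C/(1-ad)$ and $\tilde\psi\ge-\kappa(K)/(1-ad)$, so the proof of (i) applies. $\blacksquare$

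\subsection{Proof of Lemma \ref{dual}}

Write $G_0=\inf_{\mathcal A_v}G$. We prove the cycle of inequalities
\begin{equation}\label{cycle}
v-G_0\le\sup_{\mathcal K^\infty(\Omega)}\Phi_K(v)\le\Phi_\Omega(v)\le\inf_{\mathcal F}\{H(F)+vF(0)\}\le v-G_0 .
\end{equation}
The second is trivial. The third follows by integrating \eqref{young} with $w=vK(z)$ and $t=F(z)$, since $\int KF=F(0)$.

\paragraph{The first inequality.} It is clear for $v=0$, so let $v\ne0$ and $L\in\mathcal A_v$. By convexity, replacing $L$ by its even part does not increase $G$. We may thus assume that $\hat L$ is real and even. In $L^1\cap L^2$, approximate $v\one_\Omega$ by even $C_c^\infty$ functions equal to $v$ on $\Omega$, and approximate $\hat L\one_{\Omega^c}$ by even real functions in $C_c^\infty(\Omega^c)$. This gives $K_k\in\mathcal K^\infty(\Omega)$ with $vK_k\to L$ in $\mathcal E$. Then
\[
\Phi_{K_k}(v)=v-G(vK_k)\longrightarrow v-G(L).
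\]

\paragraph{The last inequality.} Fix $L_0\in\mathcal A_v$. Separate the open convex set $\{(L,t):t>G(L)\}$ from the affine set $\mathcal A_v\times\{G_0\}$ by the Hahn--Banach theorem. The separating hyperplane is not vertical, because $G$ is finite everywhere. We obtain a continuous linear form $\mu$ on $\mathcal E$, constant on $\mathcal A_v$, such that
\[
G(L)\ge G_0+\mu(L-L_0)\qquad(L\in\mathcal E).
\]
The form $\mu$ vanishes on functions whose Fourier transform is zero on $\Omega$. So $\mu(L)$ depends only on the orthogonal projection of $L$ on $\mathcal W$. On $\mathcal W$, the norms of $\mathcal E$ and $L^2$ are equivalent. Hence $\mu(L)=\int\phi L$ for some $\phi\in\mathcal W$, and $\mu(L_0)=v\phi(0)$ by \eqref{repro}. With $F=1-\phi$, this gives
\begin{equation}\label{sep}
\int\big(1-e^{-L}-FL\big)\le v\phi(0)-G_0 .
\end{equation}
Inequality \eqref{sep} holds for all real $L\in C_c^\infty$. By dominated convergence, it extends to bounded measurable $L$ with compact support.

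Taking $L$ to be a large multiple of the indicator of a ball on which $F<0$ shows that no such ball exists. Thus $F\in\mathcal F$. Next, take $L$ equal to $-\log F$ truncated to $[-k,k]$ on $\{\|z\|\le k\}$, and equal to $0$ elsewhere. The integrand in \eqref{sep} is then nonnegative, and it tends to $\ell(F)$ as $k\to\infty$. Fatou's lemma gives $H(F)\le v\phi(0)-G_0$, that is, $H(F)+vF(0)\le v-G_0$. This proves \eqref{cycle}.

\paragraph{Profiles.} Let $\chi=|\hat\omega|^2$, where $\omega$ is a smooth probability density supported in $\Omega/2$. Then $\chi$ is a Schwartz function with spectrum in $\Omega$, and $0\le\chi\le\chi(0)=1$. For $F=1-\phi\in\mathcal F$ and $0<\varepsilon<1$, set
\[
F_\varepsilon(z)=1-(1-\varepsilon)\chi(\varepsilon z)\phi\big((1-\varepsilon)z\big).
\]
We have $F_\varepsilon\ge\varepsilon$. The function $F_\varepsilon-1$ is integrable, with spectrum in $\varepsilon\Omega+(1-\varepsilon)\Omega=\Omega$. So $F_\varepsilon$ is a profile. Convexity of $\ell$ and $\ell(1)=0$ give $H(F_\varepsilon)\le(1-\varepsilon)^{-d}H(F)$. Since $F_\varepsilon(0)\to F(0)$ as $\varepsilon\to0$, profiles give the same infimum.

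Finally, $\Phi_\Omega$ is an infimum of nondecreasing affine functions, and $\Phi_K(v)\le\Phi_\Omega(v)\le v$ for any $K\in\mathcal K(\Omega)$. $\blacksquare$

\subsection{Proof of Theorem \ref{t1}}

Equality holds in \eqref{young} when $F=e^{-L}$. We therefore look for a band-limited $F$ whose logarithm has a constant Fourier transform on $[-1,1]$.

\paragraph{Construction.} Let $-4/5\le c<j^2/4$ and $v=2\pi c$. These values cover $-5\le v<\pi j^2/2$. For $\xi\ge0$, define
\[
b(\xi)=-\frac{d}{d\xi}B(c\xi)=-\sum_{k\ge1}\frac{(-c)^k\xi^{k-1}}{k!\,(k-1)!},\qquad\beta=b\,\one_{[0,1]},
\]
and extend both functions by $0$ to $\xi<0$.

We have $B'<0$ on $(-\infty,j^2/4]$. For $t\le0$ this is seen from the series, and for $t>0$ from $B'(t)=-J_1(2\sqrt t)/\sqrt t$. So $\beta$ has constant sign. Since $0<B(c)\le B(-4/5)<2$,
\[
\|\beta\|_1=|1-B(c)|<1 .
\]
The series of convolution powers $\gamma=\sum_{k\ge1}\beta^{*k}/k$ therefore converges in $L^1\cap L^\infty$. We claim that
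\begin{equation}\label{flat}
\gamma=c\quad\mbox{a.e. on }[0,1].
\end{equation}
Indeed, $|b(\xi)|\le|c|e^{|c|\xi}$, and termwise integration shows that the Laplace transform of $b$ is $1-e^{-c/\zeta}$ for large $\zeta$. The Laplace transform of $\sum_kb^{*k}/k$ is then $-\log e^{-c/\zeta}=c/\zeta$ for large $\zeta$. So this sum equals $c$ a.e. on $[0,\infty)$. Since $\beta^{*k}=b^{*k}$ on $[0,1]$, \eqref{flat} follows.

Set
\[
L(z)=\int_\R\gamma(|\xi|)e^{i\xi z}d\xi,\qquad F_c(z)=\Big|1-\int_0^1b(\xi)e^{i\xi z}d\xi\Big|^2 .
\]
By \eqref{flat}, $L\in\mathcal A_v$. The power series of the logarithm gives $F_c=e^{-L}$. Expanding the square shows that $\phi=1-F_c$ has Fourier transform
\[
\hat\phi(\xi)=2\pi\Big(\beta(|\xi|)-\int\beta(t)\beta(t+|\xi|)dt\Big),
\]
which vanishes outside $[-1,1]$. Hence $F_c\in\mathcal F$, and $F_c(0)=B(c)^2$.

\paragraph{Optimality and value.} The function $L-\phi=e^{-L}-1+L$ is integrable, with integral $G(L)$. By \eqref{repro},
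\[
H(F_c)=\int(\phi-L)+\int\phi L=-G(L)+v\phi(0).
\]
So $H(F_c)+vF_c(0)=v-G(L)$. By Lemma \ref{dual}, the left side is at least $\Phi_\Omega(v)$ and the right side is at most $\Phi_\Omega(v)$. Both therefore equal $\Phi_\Omega(v)$.

The Fourier transform of $L-\phi$ is continuous. On $(-1,1)$ it agrees a.e., hence everywhere, with the continuous function
\[
2\pi\Big(c-b(|\xi|)+\int\beta(t)\beta(t+|\xi|)dt\Big).
\]
Evaluating at $\xi=0$, where $b(0)=c$, we get
\[
G(L)=2\pi\int_0^1b(\xi)^2d\xi=2\pi c\int_0^cB'(t)^2dt .
\]
Bessel's equation $tB''+B'+B=0$ implies $(B^2+tB'^2)'=-B'^2$. Consequently
\begin{equation}\label{value}
\Phi_\Omega(2\pi c)=2\pi c\,\big(B(c)^2+cB'(c)^2\big)=2\pi\int_0^cB(t)^2dt ,
\end{equation}
where the second equality is checked by differentiation.

Let $c\uparrow j^2/4$. By continuity, $\Phi_\Omega(\pi j^2/2)=\frac\pi2j^2J_1(j)^2=\kappa_*$. The left derivative of $\Phi_\Omega$ at this point is $J_0(j)^2=0$. Being concave and nondecreasing, $\Phi_\Omega$ is constant to the right of it. $\blacksquare$

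\medskip
We record one consequence. As $c\uparrow j^2/4$, $F_c$ converges pointwise to the function $F_*$ of \eqref{Fstar}, as the substitution $\xi=t^2$ shows. The formula for $\hat\phi$ remains valid at $c=j^2/4$. For $0<c<j^2/4$ we have $H(F_c)\le\Phi_\Omega(2\pi c)\le\kappa_*$. Using Fatou's lemma, we conclude that
\begin{equation}\label{hole}
F_*\in\mathcal F,\qquad F_*\mbox{ is even},\qquad F_*(0)=0,\qquad H(F_*)\le\kappa_* .
\end{equation}

\subsection{Proof of Theorem \ref{t2}}

\paragraph{Upper bound.} Let $P$ be a polynomial of degree at most $p-1$ that is nonnegative on $[-1,1]$ and vanishes at $0$. Then $\int KP=0$ for $K\in\mathcal K_p$, so \eqref{young} gives
\begin{equation}\label{poly}
\kappa_p\le\int_{-1}^1\ell(P(z))dz .
\end{equation}
Let $\nu=\lfloor(p-1)/2\rfloor$ and $\sigma(\theta)=\big(\sin(\theta/2)/(\theta/2)\big)^2$. The function $\sigma$ has spectrum in $[-1,1]$, and $\sum_{k\in\mathbb Z}\sigma(\theta+2\pi k)=1$. Put
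\[
S(\theta)=\sum_{k\in\mathbb Z}\sigma(\theta+2\pi k)\,F_*\big(\nu(\theta+2\pi k)\big).
\]
The function $\sigma(\theta)F_*(\nu\theta)$ is integrable. Its Fourier transform is continuous and vanishes outside $[-\nu-1,\nu+1]$, hence also at $\pm(\nu+1)$. So $S$ is a trigonometric polynomial of degree at most $\nu$. By \eqref{hole}, it is even and nonnegative, and $S(0)=0$.

We can therefore write $S(\theta)=P(\sin(\theta/2))$, where $P$ has degree at most $2\nu\le p-1$ and is admissible in \eqref{poly}. By Jensen's inequality and \eqref{hole},
\[
\kappa_p\le\frac12\int_{-\pi}^{\pi}\ell(S(\theta))d\theta\le\frac12\int_\R\sigma(\theta)\,\ell\big(F_*(\nu\theta)\big)d\theta\le\frac{\kappa_*}{2\nu}\le\frac{\kappa_*}{p-2}.
\]

\paragraph{Lower bound.} Fix $K\in\mathcal K^\infty([-1,1])$ and $v\in\R$, and now let $\nu=\lceil p/2\rceil$. The periodic function
\[
Q_\nu(\theta)=\nu\sum_{k\in\mathbb Z}K\big(\nu(\theta+2\pi k)\big)
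\]
satisfies $\int_{-\pi}^\pi Q_\nu(\theta)e^{-il\theta}d\theta=\hat K(l/\nu)=1$ for integers $|l|\le\nu$. Hence $\int_{-\pi}^{\pi}Q_\nu S=S(0)$ for every trigonometric polynomial $S$ of degree at most $\nu$. Define an even continuous function $K_p$, supported in $[-1,1]$, by
\[
K_p\big(\sin(\theta/2)\big)=2Q_\nu(\theta)\cos(\theta/2),\qquad|\theta|\le\pi .
\]
For $0\le l\le\nu-1$,
\[
\int z^{2l}K_p(z)dz=\int_{-\pi}^\pi Q_\nu(\theta)\cos^2(\theta/2)\sin^{2l}(\theta/2)d\theta=\one_{\{l=0\}} .
\]
The odd moments vanish, so $K_p\in\mathcal K_p$. The substitution $\theta=z/\nu$ gives
\[
2\nu\,\Phi_{K_p}\Big(\frac v{2\nu}\Big)=\int_{-\pi\nu}^{\pi\nu}\Big(1-\exp\Big\{-v\cos\frac{z}{2\nu}\sum_{k}K(z+2\pi\nu k)\Big\}\Big)\cos\frac z{2\nu}\,dz .
\]
As $K$ is a Schwartz function, the sum tends to $K(z)$ when $\nu\to\infty$. It is bounded in modulus by $C/(1+z^2)$ on $|z|\le\pi\nu$, with $C$ independent of $\nu$. The integral thus tends to $\Phi_K(v)$, and $\liminf_pp\kappa_p\ge\Phi_K(v)$. By Lemma \ref{dual} and Theorem \ref{t1}, the supremum of the right side over $K$ and $v$ is $\kappa_*$.

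\paragraph{Orders three and four.} Take $P(z)=e^{2/3}z^2$. Then $\int_{-1}^1z^2\log P(z)dz=0$, and \eqref{poly} gives
\[
\kappa_4\le\kappa_3\le\int_{-1}^1(1-P)=2-\tfrac23e^{2/3}.
\]
Conversely, let $L_k=(\min\{-\log P,k\}+\varepsilon_k)\one_{[-1,1]}$, where the constant $\varepsilon_k$ is chosen so that $\int z^2L_k=0$. Then $\varepsilon_k\to0$ and $\int L_k\to8/3$. For large $k$, the kernel $L_k/\int L_k$ belongs to $\mathcal K_4$. Hence $\kappa_4\ge\int(1-e^{-L_k})$, which tends to $\int_{-1}^1(1-P)$. $\blacksquare$

\subsection{Proof of Theorem \ref{t3}}

If $d=1$, then $\Omega=[-\tau,\tau]$ and $V_\Omega=\pi/\tau$. Replacing $K$ by $\tau K(\tau\,\cdot)$ divides $\kappa(K)$ by $\tau$. So Theorem \ref{t1} gives $\kappa_\Omega/V_\Omega=j^2J_1(j)^2/2$.

In general, let $\phi(z)=\lambda(\Omega)^{-1}\int_\Omega e^{i\langle\xi,z\rangle}d\xi$. Then $|\phi|\le\phi(0)=1$, $\hat\phi=V_\Omega\one_\Omega$ and $\int\phi^2=V_\Omega$. With $\rho=\one_\Omega*\one_\Omega/\lambda(\Omega)$, Parseval's identity gives
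\[
\alpha_3:=\frac1{V_\Omega}\int\phi^3=\frac1{\lambda(\Omega)}\int_\Omega\rho,\qquad
\alpha_4:=\frac1{V_\Omega}\int\phi^4=\frac1{\lambda(\Omega)}\int_{\R^d}\rho^2 .
\]
The function $\one_\Omega^{*3}$ is even and log-concave, so it is maximal at $0$. Hence
\[
\alpha_4=\lambda(\Omega)^{-3}\int_\Omega\one_\Omega^{*3}\le\lambda(\Omega)^{-2}\,\one_\Omega^{*3}(0)=\alpha_3 .
\]
For $|t|\le1$,
\[
e^{-t}-1+t\le\frac{t^2}2-\frac{t^3}6+\frac{e\,t^4}{24},\qquad
\ell(1-t)=\sum_{k\ge2}\frac{t^k}{k(k-1)}\le\frac{t^2}2+\frac{t^3}6+\frac{t^4}3 .
\]
Apply Lemma \ref{dual}, first with $L=\phi$ and $v=V_\Omega$, and then with $F=1-\phi$ and arbitrary $v$. Since $e/24<1/6$ and $F(0)=0$, we obtain
\begin{equation}\label{sandwich}
\frac12\le\frac{\kappa_\Omega}{V_\Omega}\le\frac12+\frac{\alpha_3}6+\frac{\alpha_4}3\le\frac{1+\alpha_3}2 .
\end{equation}

Riesz's rearrangement inequality \cite[Theorem 3.7]{LL} says that $\int f_1\,(f_2*f_3)$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements. Applied to three indicators, it shows that $\alpha_3$ is largest when $\Omega$ is a ball. Taking $f_2=f_3=\one_\Omega$ and the supremum over $\|f_1\|_2=1$ shows the same for $\alpha_4$. Both quantities are invariant under dilation, so it remains to compute them for the unit ball.

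Let $\zeta,\zeta'$ be independent and uniform on the unit ball. The intersection of two unit balls consists of two equal caps, so
\[
\rho(\xi)=\PP\big[2|\zeta_1|\ge\|\xi\|\big],\qquad\alpha_3=\PP\big[2|\zeta_1|\ge\|\zeta'\|\big].
\]
The density of $|\zeta_1|$ on $[0,1]$ is proportional to $(1-t^2)^{(d-1)/2}$, and $\PP[\|\zeta'\|\le t]=t^d$. As $d$ grows, $|\zeta_1|$ decreases stochastically to $0$ and $\|\zeta'\|$ increases stochastically to $1$. So $\alpha_3$ decreases to $0$, and \eqref{sandwich} gives the limit $1/2$.

For $d=3$, we have $\rho(\xi)=1-\frac34\|\xi\|+\frac1{16}\|\xi\|^3$ on $\|\xi\|\le2$, and $\alpha_3=15/32$. Hence $\kappa_\Omega/V_\Omega\le47/64<0.74$ for all $d\ge3$.

For $d=2$, we have $\rho(\xi)=(\theta-\sin\theta)/\pi$ when $\|\xi\|=2\cos(\theta/2)$. Therefore
\begin{align*}
\alpha_3&=\frac2\pi\int_{2\pi/3}^\pi(\theta-\sin\theta)\sin\theta\,d\theta=1-\frac{3\sqrt3}{4\pi}<0.59,\\
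\alpha_4&=\frac2{\pi^2}\int_0^\pi(\theta-\sin\theta)^2\sin\theta\,d\theta=1-\frac{16}{3\pi^2}<0.46 ,
\end{align*}
and \eqref{sandwich} gives $\kappa_\Omega/V_\Omega<0.76$. Both bounds are smaller than $j^2J_1(j)^2/2$. $\blacksquare$

\subsection{Proof of Theorem \ref{t4}}

\subsubsection{A law of large numbers}

Put $Z_i=(x-X_i)/h_n$. Let $\theta$ be measurable with $|\theta(z,y)|\le k(z)e^{\eta\|y\|}$, where $k$ is bounded and integrable and $\eta\geq0$. Then
\begin{equation}\label{loc}
h_n^{-d}\,\EE\,\theta(Z_1,Y_1)\longrightarrow\iint\theta(z,y)f(x,y)dzdy .
\end{equation}
Indeed, the two sides differ by at most $\int k(z)\Delta(x-h_nz)dz$, where
\[
\Delta(t)=\int e^{\eta\|y\|}|f(t,y)-f(x,y)|dy .
\]
The function $e^{2\eta\|y\|}$ is bounded by a finite sum of functions $e^{\langle u,y\rangle}$. So (A2), (A3) and the Cauchy--Schwarz inequality show that $\Delta$ is bounded and tends to $0$ at $x$. Dominated convergence gives \eqref{loc}.

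For a modulation $F$, \eqref{loc} yields
\begin{equation}\label{norm}
c_n=1+h_n^d\Big(\iint(F(z,y)-1)f(x,y)dzdy+o(1)\Big).
\end{equation}
Let $\PP_n^F$ be the law of the sample under $f_n^F$. Applying \eqref{loc} to $\theta F$ and $\theta^2F$, and then Chebyshev's inequality, we obtain
\begin{equation}\label{lln}
\frac1{N_n}\sum_{i=1}^n\theta(Z_i,Y_i)\longrightarrow\iint\theta(z,y)F(z,y)f(x,y)dzdy
\end{equation}
in $\PP_n^F$-probability.

Suppose that $K(\cdot,y)$ is a fixed element of $\mathcal K(\Omega)$ on each cell of a finite Borel partition of $\R^q$. Define
\begin{equation}\label{Tn}
T_n=\frac{\sum_iY_iK(Z_i,Y_i)}{\sum_iK(Z_i,Y_i)},
\end{equation}
with $T_n=0$ if the denominator vanishes. Since $\int K(z,y)F(z,y)dz=F(0,y)$, \eqref{lln} shows that $(T_n)$ is $\Omega$-consistent. This includes $r_n(x)$.

\subsubsection{Proof of (i)}

Fix $s\in U\cap\mathcal C$. For a modulation $F$, set
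\[
D(F)=\int H(F(\cdot,y))f(x,y)dy,\qquad A(F)=\int(y-s)F(0,y)f(x,y)dy .
\]
The log-likelihood ratio of $\PP_n^F$ with respect to $\PP$ is
\[
\Lambda_n=\sum_{i=1}^n\log F(Z_i,Y_i)-n\log c_n .
\]
Since $|\log F|\le C|F-1|$, \eqref{norm} and \eqref{lln} give $\Lambda_n/N_n\to D(F)$ in $\PP_n^F$-probability. If $A(F)=0$, then $r^F=s$, and so $\PP_n^F[T_n\in U]\to1$. For every $\varepsilon>0$,
\[
\PP[T_n\in U]\ge e^{-N_n(D(F)+\varepsilon)}\,\PP_n^F\big[T_n\in U,\ \Lambda_n\le N_n(D(F)+\varepsilon)\big],
\]
and the last probability tends to $1$. It therefore suffices to show that $W(0)\le R_\Omega(s)$, where
\[
W(w)=\inf\{D(F):A(F)=w\},\qquad w\in\R^q .
\]

Modulations form a convex set, on which $D$ is convex and $A$ is affine. So $W$ is convex and nonnegative. With $\chi$ as in Section 3.2, $1+(t-1)\chi$ is a profile for each $t>0$. Thus $F(0,\cdot)$ can be any positive simple function, and the range of $A$ is a convex cone. If this cone were not $\R^q$, it would lie in a half-space $\{w:\langle u,w\rangle\ge0\}$ with $u\ne0$. This would force $\langle u,y-s\rangle\ge0$ for $f(x,y)dy$-almost every $y$, contrary to $s\in\mathcal C$.

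Hence $W$ is finite on $\R^q$, and it has a subgradient $-u$ at $0$. For every modulation $F$,
\begin{align*}
W(0)&\le D(F)+\langle u,A(F)\rangle\\
&=\int\Big\{H(F(\cdot,y))+\langle u,y-s\rangle F(0,y)\Big\}f(x,y)dy .
\end{align*}
Choose profiles $F_1,F_2,\ldots$ whose pairs $(H(F_k),F_k(0))$ are dense in the set of all such pairs. For each $y$, use the profile among the first $k$ that minimizes the expression in braces, breaking ties by index. This defines a modulation. As $k\to\infty$, the expression decreases to $\Phi_\Omega(\langle u,y-s\rangle)$, by Lemma \ref{dual}. Monotone convergence gives $W(0)\le R_\Omega(s)$.

\subsubsection{Proof of (ii) and (iii)}

The bound $R_\Omega\le g(x)\kappa_\Omega$ is immediate, so $R_\Omega$ is finite. By Lemma \ref{dual}, $\Phi_\Omega$ is the supremum of the continuous functions $\Phi_K$ with $K\in\mathcal K^\infty(\Omega)$. By the Lindel\"of property, it is the supremum of countably many of them. Choose $u$ nearly optimal in the definition of $R_\Omega(s)$, and for each $y$ use the best of the first $k$ kernels. For large $k$, monotone convergence gives a function $K(z,y)$ as in \eqref{Tn} such that
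\begin{equation}\label{choice}
\iint\big(1-e^{-\langle u,y-s\rangle K(z,y)}\big)f(x,y)dzdy>R_\Omega(s)-\varepsilon .
\end{equation}

Let $T_n$ be the corresponding estimator, and write $K_i=K(Z_i,Y_i)$. The kernels used are real analytic and nonconstant, so their level sets are Lebesgue-null. Hence $\sum_iK_i\ne0$ almost surely. On the event $\|T_n-s\|<\delta$ we then have
\[
\sum_i\langle u,Y_i-s\rangle K_i=\langle u,T_n-s\rangle\sum_iK_i\le\delta\|u\|\sum_i|K_i| .
\]
Set $\theta_\delta(z,y)=\exp\{\delta\|u\||K(z,y)|-\langle u,y-s\rangle K(z,y)\}-1$. By Markov's inequality,
\[
\PP\big[\|T_n-s\|<\delta\big]\le\big(1+\EE\,\theta_\delta(Z_1,Y_1)\big)^n\le\exp\{n\,\EE\,\theta_\delta(Z_1,Y_1)\}.
\]
So \eqref{loc} gives
\[
\limsup_{n\to\infty}N_n^{-1}\log\PP\big[\|T_n-s\|<\delta\big]\le\iint\theta_\delta(z,y)f(x,y)dzdy .
\]
By dominated convergence and \eqref{choice}, the right side is less than $-R_\Omega(s)+\varepsilon$ for small $\delta$. This proves (ii).

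For the limit in (iii), fix $K\in\mathcal K(\Omega)$ and $v\in\R$, and take $u=-vs/\|s\|^2$. By (A2) and dominated convergence, as $\|s\|\to\infty$,
\[
R_\Omega(s)\ge\int\Phi_K\Big(v-v\frac{\langle s,y\rangle}{\|s\|^2}\Big)f(x,y)dy\longrightarrow g(x)\Phi_K(v).
\]
Taking the supremum over $K$ and $v$ completes the proof. $\blacksquare$

\end{document}
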